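\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\qu}{q^{\mathrm{u}}}

\begin{document}

\title{When Botnets Must Talk: Distributed Brute-Force Attacks on Correlated Passwords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A botnet that guesses one password loses nothing, on the exponential scale, by being unsynchronized. We ask what happens when it attacks a fixed number of accounts with correlated passwords, and a correct guess is seen only by the bot that made it. Suppose that the passwords are jointly i.i.d.\ strings of length $n$, that $e^{n\mu}$ bots cannot communicate, and that their queries are interleaved in the worst order fixed in advance. We find the exact exponent of every positive moment of the total number of guesses. For independent passwords it equals that of a fully coordinated attack. For correlated passwords it can be strictly larger, even if the bots share randomness and take turns in a known cyclic order. For any joint distribution on finite sets, silence costs $m$ bots that must open $U$ accounts a factor of at most $m^{1-1/U}$, up to a logarithm, and this power of $m$ cannot be lowered. For i.i.d.\ strings we also find the exponent when the order reacts to the answers, and the threshold number of guesses for success when the bots may pool their findings $r$ times.
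\end{abstract}

\section{Introduction}

People derive their passwords from one another. A weak password on a minor account often reappears, slightly altered or extended, on an important one, and an attacker who holds the first can guess the second much faster \cite{das,wang}. An attack on several accounts can therefore proceed by stepping stones, with each success serving as side information for the next.

Online attacks are commonly spread over many machines, because servers limit the attempts made from one address. Salamatian, Huleihel, Beirami, Cohen and M\'edard \cite{botnets} showed that such a botnet needs no synchronization to guess a single password. If each bot draws its guesses independently from a suitable tilted distribution, the total number of guesses has the optimal exponent in every order of arrival. With one password, however, the bots have little to tell each other, since the first success ends the attack. With several passwords a success is worth reporting. We ask what it costs the botnet if successes stay private.

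Consider the following game. Alice protects one account with a password chosen uniformly among $M$ strings. She protects a second account with the same password followed by an independent suffix, also uniform among $M$ strings. Bob, working alone, opens both within $2M$ guesses. Now let Bob's queries be spread evenly over $m\le M^2$ agents that cannot communicate. We call such agents \emph{silent}. If they divide the first list among themselves, one of them learns the first password. That agent sends only one query in $m$, so about $Mm$ queries pass before it finds the suffix. It is better to let the agents duplicate each other's work. An agent that makes $t\le M$ random guesses passes both steps with probability of order $(t/M)^2$. Some agent is thus likely to succeed when $m(t/M)^2\approx1$, that is, after about $M\sqrt m$ queries in total. Repeated guesses are useful here, because rediscovery is the only way for the first password to spread. Our results show that this attack has the optimal exponent, and they solve the general problem of which it is the smallest case.

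We work under the following assumptions.
\begin{enumerate}
\item The number $V$ of accounts is fixed. The attack succeeds when the set of opened accounts belongs to a prescribed family, for example when any $U$ of them are open.
\item The passwords are strings of length $n$, i.i.d.\ across positions and arbitrarily dependent across accounts. Theorem~\ref{thm:general} drops this assumption.
\item The agents may agree on anything beforehand. Afterwards, each sees only the answers to its own queries. Section~\ref{sec:budget} relaxes this assumption.
\item The agents do not choose whose turn it is, and they cannot pass. When they take turns cyclically, the total number of queries divided by $m$ is both the duration of the attack and the load on each address.
\end{enumerate}

\textbf{Related Work:} Guesswork goes back to Massey \cite{massey}, and Arikan \cite{arikan} expressed its moments through R\'enyi entropy. Following \cite{botnets}, Merhav and Cohen \cite{merhavcohen} gave randomized guessers that are universal in the source and the moment, with or without side information. Our strategy uses their guessing distribution. Kuzuoka \cite{kuzuoka} treated asynchronous guessing with distortion, and agents that hold different side information from the outset were studied in \cite{central}. All of these works concern one secret.

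Christiansen, Duffy, du Pin Calmon and M\'edard \cite{multiuser} solved the $U$-out-of-$V$ problem for a single attacker and independent passwords. Its asynchronous version is proposed at the end of \cite{botnets}, and is the easiest case of our problem (Corollary~\ref{cor:indep}). A single attacker who guesses one string as a step towards a correlated one was studied by Graczyk and Lapidoth \cite{gl} and by Graczyk and Sason \cite{gs}. The exponent found in \cite{gs} when the first stage may be abandoned corresponds to Theorem~\ref{thm:main} with one agent, two accounts and one target. Our contribution is the dependence on the number of agents, which to our knowledge has not been considered.

In parallel search for a single treasure, searchers without coordination lose only a constant factor \cite{fkr,kr}. The calculation in the example above is also old. The probability of completing $k$ rare steps in time $t$ grows like $t^k$ \cite{ad}, and so the fastest of $m$ independent trials gains only a factor $m^{1/k}$ (see, e.g., \cite{lawley}). Those results describe a given random process. Here the agents design the process, and we must exclude every joint plan that might do better.

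\textbf{Main Contributions:} For i.i.d.\ strings and orderings fixed in advance, Theorem~\ref{thm:main} gives a single-letter formula for the min-max guesswork exponent of $e^{n\mu}$ silent agents. One strategy attains it for all sources, moments, goals and botnet sizes. The main tool is a non-asymptotic reduction, which replaces any silent team by identical agents that remember only their own successes. For arbitrary sources it shows that knowing a cyclic order is worth at most a logarithmic factor, while communication is worth at most a further factor of $m^{1-1/U}$ (Theorem~\ref{thm:general}). That power is attained (Corollary~\ref{cor:nested}). For i.i.d.\ strings, Theorem~\ref{thm:reactive} gives the exponent when the ordering can react to the answers, and Theorem~\ref{thm:budget} gives the threshold for success when $r$ synchronizations are allowed.

Section~\ref{sec:notation} sets up the model. Section~\ref{sec:silent} treats the moments of the number of guesses, and Section~\ref{sec:budget} treats attacks with a fixed budget.

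\section{Notation and Background}\label{sec:notation}

Logarithms are natural unless a base is shown. We write $[V]=\{1,\dots,V\}$ and $[a]_+=\max\{a,0\}$. Entropy under a distribution $Q$ is $H_Q$, divergence is $D(Q\|P)$, and $H_\beta$ is the R\'enyi entropy of order $\beta$. For $\rho>0$, the guesswork exponent of a single i.i.d.\ password with letter distribution $P_Y$ is \cite{arikan,merhavcohen}
\begin{equation}\label{eq:var}
\max_Q\{\rho H_Q(Y)-D(Q\|P_Y)\}=\rho H_{\frac1{1+\rho}}(Y).
\end{equation}
Comparison with $Q=P_Y$ shows that the maximizer has $H_Q(Y)\ge H(Y)$.

Let $P$ be a distribution on a finite set $\calX=\calX_1\times\dots\times\calX_V$. Account $v$ has the password $\bX_v\in\calX_v^n$, and the $n$ columns of $\bX=(\bX_1,\dots,\bX_V)$ are i.i.d.\ with law $P$. For $K\subseteq[V]$, a subscript $K$ selects the accounts in $K$. Let $\calT(Q)$ be the set of tuples $\bx$ of joint type $Q$, and put $\lambda=(n+1)^{|\calX|}$. We use the following standard facts \cite[Ch.~2]{ck}.
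\begin{itemize}
\item[(T1)] There are at most $\lambda$ types, and $\lambda^{-1}e^{-nD(Q\|P)}\le\Pr\{\bX\in\calT(Q)\}\le e^{-nD(Q\|P)}$. Given its type $Q$, the tuple $\bX$ is uniform on $\calT(Q)$.
\item[(T2)] Let $\bX$ be uniform on $\calT(Q)$ and let $v\notin K$. Given $\bX_K$, the password $\bX_v$ is uniform on a conditional type class, whose size lies between $\lambda^{-1}e^{nH_Q(X_v|X_K)}$ and $e^{nH_Q(X_v|X_K)}$.
\end{itemize}

\noindent\textbf{Strategies and Orderings:} A \emph{query} is a pair $(v,\by)$. The server accepts it if $\by=\bX_v$, and we then say that it \emph{hits} $v$. The \emph{goal} is a nonempty family $\Gamma$ of nonempty subsets of $[V]$ that is closed under taking supersets. Let $G$ be the number of queries received until the set of accounts that have been hit belongs to $\Gamma$. We denote by $U$ the least integer such that every set of $U$ accounts is in $\Gamma$. The $U$-out-of-$V$ goal is $\Gamma=\{K:|K|\ge U\}$.

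A deterministic strategy gives each of the $m$ agents a rule that maps its own past answers to its next query. A general strategy is a random choice of such rules, independent of $\bX$, so both private and shared randomness are allowed. An \emph{ordering} is a sequence $\pi\in[m]^{\mathbb N}$, where $\pi(i)$ is the sender of the $i$-th query. Unlike in \cite{botnets}, an agent's own queries keep their order, as they must if it is to use the answers. We study
\begin{equation}\label{eq:minmax}
\calG_\rho(m)=\inf_{\text{strategies}}\ \sup_\pi\ \bE\{G^\rho\},\qquad\rho>0.
\end{equation}
We write $\calG^\circ_\rho(m)$ for the infimum of $\bE\{G^\rho\}$ under the \emph{cyclic} ordering $1,\dots,m,1,\dots,m,\dots$. A lone agent can simulate any team, and a team with unlimited communication can act as a lone agent. Hence $\calG_\rho(1)$ is the cost of a fully coordinated attack, and $\calG_\rho(1)\le\calG^\circ_\rho(m)\le\calG_\rho(m)$. The letter $C$ denotes constants that depend only on $V$ and $\rho$.

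\section{Silent Brute-Force Attack}\label{sec:silent}

A \emph{chain} to account $v$ is a sequence $(v_1,\dots,v_k)$ of distinct accounts with $v_k=v$. Its \emph{steps} under $Q$ are the entropies
\[
h_i=H_Q(X_{v_i}\mid X_{v_1},\dots,X_{v_{i-1}}),\qquad i\in[k].
\]
For $\mu\ge0$, define
\begin{equation}\label{eq:phi}
\varphi_\mu(h_1,\dots,h_k)=\max_{\emptyset\ne I\subseteq[k]}\ \frac{\sum_{i\in I}h_i+(|I|-1)\mu}{|I|}.
\end{equation}
This function is nondecreasing in each $h_i$, and adding a constant to all the $h_i$ adds that constant to its value. Rearranging \eqref{eq:phi} gives
\begin{equation}\label{eq:water}
\varphi_\mu(h_1,\dots,h_k)\le\alpha\quad\Longleftrightarrow\quad\sum_{i=1}^k[h_i-(\alpha-\mu)]_+\le\mu .
\end{equation}
To read this, let $e^{n\mu}$ agents share $e^{n\alpha}$ queries. The sum is the exponent of the probability that one agent passes every step with its own share, and the inequality says that there are enough agents for one of them to do so. Put
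\begin{equation}\label{eq:tau}
\tau_v(Q,\mu)=\min_{\text{chains to }v}\varphi_\mu(h_1,\dots,h_k),\qquad
\tau(Q,\mu)=\min_{K\in\Gamma}\ \max_{v\in K}\ \tau_v(Q,\mu).
\end{equation}
These functions are continuous in $(Q,\mu)$. We state the main result now, and prove it after two lemmas and a non-asymptotic theorem.

\begin{theorem}\label{thm:main}
Fix $V$, $\Gamma$, $P$ and $\rho>0$. Let the columns of $\bX$ be i.i.d.\ with law $P$, and let $\mu_n=\frac1n\log m\to\mu\in[0,\infty)$. Then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac1n\log\calG_\rho(m)=\lim_{n\to\infty}\frac1n\log\calG^\circ_\rho(m)
=E_\rho(\mu)\triangleq\max_Q\{\rho\,\tau(Q,\mu)-D(Q\|P)\}.
\end{equation}
The exponent is attained by identical agents with private coins, whose rule does not depend on $P$, $\rho$, $\Gamma$ or $m$.
\end{theorem}

For $V=1$ this is \eqref{eq:var} for every $\mu$, as in \cite{botnets}. If two accounts must both be opened and $H_Q(X_1)\le H_Q(X_2)$, then
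\[
\tau(Q,\mu)=\min\Big\{H_Q(X_2),\ \max\Big\{H_Q(X_1),\ H_Q(X_2|X_1),\ \frac{H_Q(X_1,X_2)+\mu}2\Big\}\Big\}.
\]
This displays three regimes. A small botnet pays only for the harder step. An intermediate one pays an amount that grows like $\sqrt m$. A very large one does best to ignore the correlation.

The two lemmas hold for passwords in arbitrary finite sets. A \emph{record} is a sequence of queries to distinct accounts, possibly empty. A \emph{kernel} $q$ assigns to each record $s$ a distribution $q(\cdot|s)$ on queries. Given $\bx$ and a chain, we write
\[
s_i=\big((v_1,\bx_{v_1}),\dots,(v_i,\bx_{v_i})\big),\qquad q_i=q\big((v_i,\bx_{v_i})\mid s_{i-1}\big).
\]
For real $T\ge1$, we call account $v$ \emph{$T$-exposed} at $\bx$ under $q$ if either $q((v,\bx_v)|\emptyset)\ge1/T$, or $T\ge m$ and some chain to $v$ satisfies
\begin{equation}\label{eq:exposed}
\prod_{i=1}^k\min\Big\{1,\frac{Tq_i}{m}\Big\}\ge\frac1m .
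\end{equation}
Exposure persists as $T$ increases. If $q'\ge q/c$ with $c\ge1$, an account that is $T$-exposed under $q$ is $cT$-exposed under $q'$. Let $T_{q,m}(\bx)\in[1,\infty]$ be the least $T$ for which the $T$-exposed accounts form a set in $\Gamma$.

The first lemma says that whatever a team achieves by dividing up the work is accounted for by a single kernel.

\begin{lemma}[Converse]\label{lem:conv}
Fix a deterministic strategy and an integer $T\ge1$. There is a kernel $q$ such that, for every $\bx$, each account hit by one of the first $T$ queries of the cyclic ordering is $2T$-exposed at $\bx$.
\end{lemma}

\begin{proof}
Put $w=\min\{T,m\}$ and $t=\lceil T/m\rceil$. It suffices to consider the first $t$ queries of the first $w$ agents. For a record $s$, let the \emph{$s$-server} accept the queries in $s$ and reject all others. Let $\calA(s)$ be the set of agents in $[w]$ that, in $t$ steps against the $s$-server, send all the queries of $s$, with first occurrences in the order of $s$. In particular $\calA(\emptyset)=[w]$. Let $q(\cdot|s)$ be the empirical distribution of the $t|\calA(s)|$ queries that these agents send to the $s$-server. It is arbitrary if $\calA(s)$ is empty.

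Let the record $s'$ consist of $s$ followed by a query $z$, and let $a\in\calA(s')$. The two servers differ only on $z$, so agent $a$ sends the same queries to both, up to and including its first $z$. Hence $a\in\calA(s)$, and $a$ sends $z$ to the $s$-server. It follows that $\calA(s')\subseteq\calA(s)$ and, when $\calA(s)\neq\emptyset$,
\begin{equation}\label{eq:tele}
\min\{1,t\,q(z|s)\}\ge\frac{|\calA(s')|}{|\calA(s)|}.
\end{equation}

Suppose that agent $a$ hits $v$ within $t$ steps when the passwords are $\bx$. List the accounts that $a$ hits, in order of first hit and ending with $v$. This is a chain. Up to the hit on $v$, the true server answers $a$ exactly as the $s_k$-server does, so $a\in\calA(s_k)$. Multiplying \eqref{eq:tele} along the chain gives
\[
\prod_{i=1}^k\min\{1,tq_i\}\ge\frac{|\calA(s_k)|}{w}\ge\frac1w .
\]
If $T\le m$, then $t=1$, so $k=1$ and $q_1\ge1/T$. If $T>m$, then $w=m$ and $t\le2T/m$, which gives \eqref{eq:exposed} with $2T$ in place of $T$.
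\end{proof}

A kernel can in turn be used as a strategy. Let $L$ be the number of sequences of distinct accounts, including the empty one. An agent \emph{follows} $q$ if at each turn it picks one of these $L$ sequences uniformly at random and proceeds as follows. If it has already hit every account in the sequence, it forms the corresponding record $s$ and draws its query from $q(\cdot|s)$. Otherwise it draws from $q(\cdot|\emptyset)$. Such an agent needs no identity, no counter and no list of failed guesses.

\begin{lemma}[Achievability]\label{lem:ach}
Let the $m$ agents follow $q$ with independent coins, and let $v$ be $T$-exposed at $\bx$. Under every ordering and for every integer $j\ge1$, the probability given $\bX=\bx$ that $v$ is not hit within $4VLTj$ queries is at most $\exp(-j2^{-V})$. Consequently,
\begin{equation}\label{eq:ach}
\bE\{G^\rho\mid\bX=\bx\}\le C\,T_{q,m}(\bx)^\rho .
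\end{equation}
\end{lemma}

\begin{proof}
Consider a window of $\lceil3VLT\rceil\le4VLT$ consecutive queries. We show that, conditionally on the past, the window misses $v$ with probability at most $\exp(-2^{-V})$. This gives the tail bound, and \eqref{eq:ach} follows by a union bound over accounts and a summation over $j$.

If $q((v,\bx_v)|\emptyset)\ge1/T$, each query hits $v$ with conditional probability at least $1/(LT)$, and the claim is immediate. Otherwise $T\ge m$ and some chain satisfies \eqref{eq:exposed}. Put $t=T/m$ and $f(u)=\prod_i\min\{1,uq_i\}$, so that $f(t)\ge1/m$. Let $u\ge t$. If $f(u)<1$, then some factor of $f(u)$ is $u/t$ times the corresponding factor of $f(t)$, and no factor is smaller than its counterpart. Hence
\begin{equation}\label{eq:f}
f(u)\ge\min\{1,u/T\}\qquad\text{for }u\ge t .
\end{equation}

Suppose that agent $a$ has $t_a$ turns in the window, and put $u_a=\lfloor t_a/(VL)\rfloor$. Among these turns take $k$ successive blocks of $Lu_a$ turns each. If the agent has hit $v_1,\dots,v_{i-1}$ before block $i$, it hits $v_i$ in that block with probability at least
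\[
1-(1-q_i/L)^{Lu_a}\ge1-e^{-u_aq_i}\ge\tfrac12\min\{1,u_aq_i\}.
\]
It therefore hits $v$ with probability at least $2^{-V}f(u_a)$, independently of the other agents. Now $\sum_au_a\ge3T-m\ge2T$, and the agents with $u_a<t$ contribute at most $T$ to this sum. By \eqref{eq:f}, $\sum_af(u_a)\ge1$. All agents thus fail with probability at most $\exp(-2^{-V})$.
\end{proof}

Together the lemmas characterize \eqref{eq:minmax} up to a logarithmic factor, without any assumption on the source.

\begin{theorem}\label{thm:general}
Let the $V$ passwords have any joint distribution on finite sets. Let $N$ be the number of distinct queries, $\Lambda=\lceil\log_2N\rceil+2$, and $\Phi_\rho(m)=\inf_q\bE\{T_{q,m}(\bX)^\rho\}$. For all $m\ge1$ and $\rho>0$,
\begin{align}
(4\Lambda)^{-\rho}\,\Phi_\rho(m)\le\calG^\circ_\rho(m)\le\calG_\rho(m)&\le C\,\Phi_\rho(m),\label{eq:sandwich}\\
\calG_\rho(m)&\le C\big(\Lambda\,m^{1-1/U}\big)^\rho\,\calG_\rho(1).\label{eq:price}
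\end{align}
\end{theorem}

\begin{proof}
The last inequality in \eqref{eq:sandwich} follows from Lemma~\ref{lem:ach}. For the first, the ordering is fixed, so it suffices to consider a deterministic strategy. Take the kernels of Lemma~\ref{lem:conv} for $T=2^j$, $0\le j\le\lceil\log_2N\rceil$, together with the uniform kernel, and let $q$ be the average of these $\Lambda$ kernels. If $G\le N$ at $\bx$, choose $j$ with $G\le2^j<2G$ to obtain $T_{q,m}(\bx)\le4\Lambda G$. If $G>N$, the uniform kernel gives $T_{q,m}(\bx)\le\Lambda N\le\Lambda G$. This proves \eqref{eq:sandwich}.

For \eqref{eq:price}, take any kernel $q$. Let $q'$ agree with $q$ on nonempty records, and let $q'(\cdot|\emptyset)$ be the law of the following dry run. Choose $k$ uniformly in $[V]$. Draw $z_1$ from $q(\cdot|\emptyset)$, then $z_2$ from $q(\cdot|z_1)$, and so on up to $z_k$, stopping early if an account repeats. Output the last query drawn. Then $q'\ge q/V$, and $q'((v,\bx_v)|\emptyset)\ge q_1\cdots q_k/V$ for every chain to $v$.

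Let $T=T_{q,1}(\bx)$ be finite. For one agent, $v$ is $T$-exposed exactly when some chain to $v$ has all $q_i\ge1/T$. The accounts that have such a chain of length at most $U$ already form a set in $\Gamma$. Indeed, if any such chain is longer than $U$, its first $U$ accounts qualify. Take such a chain of length $k\le U$, and put $T'=Tm^{1-1/k}$.
\begin{itemize}
\item If $T^k\ge m$, then $T'\ge m$ and $VT'q'_i/m\ge m^{-1/k}$ for each $i$.
\item If $T^k<m$, then $T^k\le T'$ and $q'((v,\bx_v)|\emptyset)\ge1/(VT')$.
\end{itemize}
In both cases $v$ is $VT'$-exposed under $q'$ for $m$ agents. Hence $T_{q',m}\le Vm^{1-1/U}T_{q,1}$, and \eqref{eq:price} follows from \eqref{eq:sandwich} applied to $m$ agents and to one.
\end{proof}

We now return to i.i.d.\ strings. Given a record, the \emph{universal kernel} $\qu$ picks an account $v$ uniformly. It then draws $\by\in\calX_v^n$ with probability proportional to $e^{-n\hat H}$, where $\hat H$ is the empirical conditional entropy of $\by$ given the strings in the record. This second step is the distribution of Merhav and Cohen \cite{merhavcohen}, with the record as side information.

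\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:types} of the appendix with $K=\emptyset$. By part (a), $T_{\qu,m}(\bx)\le V\lambda e^{n\tau(Q,\mu_n)}$ for all $\bx\in\calT(Q)$. By part (b) with $\gamma=2L$, every kernel $q$ has $T_{q,m}(\bx)\ge e^{n\tau(Q,\mu_n)}/(2L\lambda)$ on at least half of $\calT(Q)$. Let $E_n$ be the maximum of $\rho\tau(Q,\mu_n)-D(Q\|P)$ over types. Then (T1) gives
\[
\frac{e^{nE_n}}{2\lambda(2L\lambda)^\rho}\le\Phi_\rho(m)\le\bE\{T_{\qu,m}(\bX)^\rho\}\le\lambda(V\lambda)^\rho e^{nE_n}.
\]
The types with support in that of $P$ become dense among such distributions, so $E_n\to E_\rho(\mu)$ by continuity. Since $\lambda$ is polynomial in $n$ and $\Lambda=O(n)$, \eqref{eq:sandwich} yields \eqref{eq:main}. By \eqref{eq:ach}, agents that follow $\qu$ attain the exponent.
\end{proof}

Without correlation, the message of \cite{botnets} carries over to several accounts.

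\begin{corollary}\label{cor:indep}
If $P$ is a product distribution, then $E_\rho(\mu)=E_\rho(0)$ for all $\mu$, and i.i.d.\ queries attain this exponent. If moreover the marginals are identical and the goal is $U$ out of $V$, then $E_\rho(\mu)=\rho H_{j/(j+\rho)}(X_1)$ with $j=V-U+1$.
\end{corollary}

\begin{proof}
Let $\bar\tau(Q)=\min_{K\in\Gamma}\max_{v\in K}H_Q(X_v)$. Chains of length one give $\tau\le\bar\tau$. Equality holds for product $Q$, because then $\varphi_\mu\ge h_k=H_Q(X_v)$ for every chain to $v$. Replacing $Q$ by the product of its marginals preserves $\bar\tau$ and does not increase $D(Q\|P)$. Hence $E_\rho(\mu)=\max_Q\{\rho\bar\tau(Q)-D(Q\|P)\}$. By Lemma~\ref{lem:ach}, \eqref{eq:univ} and (T1), the kernel that always uses $\qu(\cdot|\emptyset)$ attains this value.

In the identical case, $\bar\tau$ is at most the mean of the $j$ largest marginal entropies. The upper bound then follows from \eqref{eq:var} with $\rho/j$ in place of $\rho$. It is attained by giving $j$ accounts the maximizer of that problem and leaving the other accounts unchanged.
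\end{proof}

The value is the single-attacker exponent of \cite{multiuser}. Since the queries are i.i.d., it is also attained in the model of \cite{botnets}, with any number of agents and unrestricted reordering. At the other extreme are passwords that extend one another.

\begin{corollary}\label{cor:nested}
Let $Y_1,\dots,Y_V$ be independent copies of $Y$, let $X_v=(Y_1,\dots,Y_v)$, and let all $U=V$ accounts be required. For $0\le\mu\le VH(Y)$,
\begin{equation}\label{eq:nested}
E_\rho(\mu)=\rho\max_{1\le j\le V}\Big\{H_{\frac j{j+\rho}}(Y)+\Big(1-\frac1j\Big)\mu\Big\}.
\end{equation}
For uniform $Y$ this equals $E_\rho(0)+\rho(1-1/U)\mu$, so the power of $m$ in \eqref{eq:price} cannot be lowered.
\end{corollary}

\begin{proof}
Only distributions $Q$ with support in that of $P$ matter, and we view them as laws of $(Y_1,\dots,Y_V)$. The chains $(1,\dots,v)$ give $\tau(Q,\mu)\le\varphi_\mu(H_Q(Y_1),\dots,H_Q(Y_V))$. Also $D(Q\|P)\ge\sum_iD(Q_{Y_i}\|P_Y)$. For each set $I$ in \eqref{eq:phi}, apply \eqref{eq:var} with parameter $\rho/|I|$ to every $i\in I$. This gives the upper bound.

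For the lower bound fix $j$. Let $Q$ be the product law in which $j$ of the $Y_i$ follow the maximizer of \eqref{eq:var} with parameter $\rho/j$, and the others follow $P_Y$. The numbers $H_Q(Y_i)$ sum to at least $VH(Y)\ge\mu$, and the steps of any chain to $V$ are their sums over the parts of a partition. Lemma~\ref{lem:merge} therefore gives $\tau(Q,\mu)\ge\varphi_\mu(H_Q(Y_1),\dots,H_Q(Y_V))$. Taking $I$ to be the $j$ chosen indices gives the $j$-th term of \eqref{eq:nested}.
\end{proof}

The index $j$ in \eqref{eq:nested} is the number of steps that an agent must pass by luck. As the botnet grows, the maximizing $j$ can only increase, and the R\'enyi order moves from Arikan's $1/(1+\rho)$ towards $V/(V+\rho)$.

\medskip
\noindent\textbf{Reactive Orderings:} So far the ordering has modeled an indifferent network. A server can do more, since it sees which addresses have logged in and can delay them. Call an ordering \emph{reactive} if the next sender may be any function of the past queries and answers. Put
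\[
\psi_\mu(h_1,\dots,h_k)=\max\{h_1+\mu,\ \dots,\ h_{k-1}+\mu,\ h_k\},
\]
and define $\tau'_v$ and $\tau'$ as in \eqref{eq:tau}, with $\psi_\mu$ in place of $\varphi_\mu$.

\begin{theorem}\label{thm:reactive}
Under the assumptions of Theorem~\ref{thm:main}, let the supremum in \eqref{eq:minmax} range over reactive orderings. Then the exponent is $\max_Q\{\rho\tau'(Q,\mu)-D(Q\|P)\}$, and agents that follow $\qu$ again attain it.
\end{theorem}

\begin{proof}
Fix a type $Q$ and put $\alpha=\tau'(Q,\mu_n)$. As in the proof of Theorem~\ref{thm:main}, it suffices to prove matching bounds on $\calT(Q)$.

For the upper bound, fix $\bx\in\calT(Q)$, put $T=V\lambda e^{n\alpha}$, and take a chain to $v$ with $\psi_{\mu_n}\le\alpha$. By \eqref{eq:univ}, $q_k\ge1/T$ and $q_i\ge m/T$ for $i<k$. Call an agent ready once it has hit $v_1,\dots,v_{k-1}$. The number of queries that an agent sends before it is ready is stochastically dominated by a sum of $k-1$ geometric variables of mean $LT/m$. Each query of a ready agent hits $v$ with conditional probability at least $1/(LT)$. The total number of such queries up to the first hit on $v$ is thus dominated by a geometric variable of mean $LT$. Sum these counts over the agents and over the accounts of an optimal set in $\Gamma$. Minkowski's inequality of order $\max\{\rho,1\}$ gives $\bE\{G^\rho\mid\bX=\bx\}\le CT^\rho$.

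For the lower bound, start from $S=\emptyset$ and keep adding accounts with $H_Q(X_v|X_S)<\alpha-\mu_n$ until none is left. Let $B=\{v\notin S:H_Q(X_v|X_S)\ge\alpha\}$. Chains that follow the order of insertion show that $\tau'_v(Q,\mu_n)<\alpha$ for all $v\notin B$. Thus $[V]\setminus B\notin\Gamma$, and the attack must hit $B$. Let the ordering cycle through the agents, skipping those that have hit an account outside $S$. If no agent remains, it continues arbitrarily. This ordering does not depend on the strategy, so we may take the strategy to be deterministic.

Let $\bX$ be uniform on $\calT(Q)$. The \emph{script} of an agent is the sequence of queries it would send to a server that accepts only the passwords of $S$. Scripts are functions of $\bX_S$, and an agent sends its script up to and including its first hit outside $S$. By (T2), a given script entry hits $B$ with probability at most $\lambda e^{-n\alpha}$, and it hits an account outside $S$ with probability at most $m\lambda e^{-n\alpha}$.

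Now put $T=\lfloor e^{n\alpha}/(18\lambda)\rfloor$. If $T\le m$, the first $T$ queries are the first entries of $T$ scripts, and they hit $B$ with probability at most $1/18$. If $T>m$, consider the first $t=\lceil2T/m\rceil\le3T/m$ entries of every script. Some such entry hits $B$ with probability at most $1/6$. Each truncated script contains a hit outside $S$ with probability at most $1/6$, so by Markov's inequality more than half of them do with probability at most $1/3$. Outside these two events, the first $t$ cycles contain at least $mt/2\ge T$ queries, none of which hits $B$. In both cases $G\ge T+1\ge e^{n\alpha}/(18\lambda)$ with probability at least $1/2$.
\end{proof}

For the source of Corollary~\ref{cor:nested} with uniform $Y$, $V\ge2$ and $\mu\le H(Y)$, this exponent is $\rho(H(Y)+\mu)$. The server then forces $m$ times the work of a lone attacker, on the exponential scale, without refusing a single query.

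\section{Constraints on Guesses and Synchronizations}\label{sec:budget}

We now give the attack a total budget of $J$ queries and a little communication. Orderings are again fixed in advance. After receiving any answer, an agent may call a \emph{synchronization}, which reveals the whole history of the attack to all agents. Only the first $r$ calls are honored, so $r=0$ is the silent attack.

For $v\notin K$, define $\tau_v(Q,\mu\,|\,K)$ as in \eqref{eq:tau}, using chains that avoid $K$ and conditioning every step also on $X_K$. Put
\begin{equation}\label{eq:alpha}
\alpha_r(Q,\mu)=\min_{\emptyset=K_0\subseteq K_1\subseteq\dots\subseteq K_{r+1}\in\Gamma}\ \ \max_{0\le j\le r,\ v\in K_{j+1}\setminus K_j}\tau_v(Q,\mu\,|\,K_j).
\end{equation}
This function is continuous, and $\alpha_0=\tau$.

\begin{theorem}\label{thm:budget}
Fix $V$, $\Gamma$, $P$ and $r\ge0$. Let the columns of $\bX$ be i.i.d.\ with law $P$, and let $\mu_n=\frac1n\log m\to\mu$ and $\frac1n\log J\to\alpha$.
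\begin{enumerate}
\item If $\alpha>\alpha_r(P,\mu)$, there are strategies with $\Pr\{G\le J\}\to1$ uniformly over orderings.
\item If $\alpha<\alpha_r(P,\mu)$, then under the cyclic ordering $\Pr\{G\le J\}\to0$ uniformly over strategies.
\end{enumerate}
\end{theorem}

A fully coordinated attack has the threshold $\alpha_0(P,0)=\tau(P,0)$. The largest possible excess over this value has a simple form.

\begin{corollary}\label{cor:rounds}
Let $b=\lceil U/(r+1)\rceil$. For every $P$,
\[
\tau(P,0)\le\alpha_r(P,\mu)\le\tau(P,0)+\Big(1-\frac1b\Big)\mu .
\]
The upper bound is attained by the source of Corollary~\ref{cor:nested} when $\mu\le bH(Y)$.
\end{corollary}

Thus $U-1$ synchronizations always restore the coordinated threshold. With one fewer, a factor of $\sqrt m$ can remain.

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
The lower bound follows from Theorem~\ref{thm:budget}, since a lone agent can simulate the team. For the upper bound, note that $\varphi_0$ is the largest step of a chain. Take an optimal set in the definition of $\tau(P,0)$ and concatenate optimal chains to its members. Delete repeated accounts, and stop as soon as the accounts listed form a set in $\Gamma$. The result is a chain of length at most $U$. Its steps are at most $\tau(P,0)$, because conditioning reduces entropy. Cut it into $r+1$ consecutive, possibly empty, pieces of length at most $b$, and let $K_j$ be the union of the first $j$ pieces. Then \eqref{eq:phi} gives the bound.

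For the nested source, $\tau(P,0)=H(Y)$ and $K_{r+1}=[U]$. Hence $\max K_{j+1}-\max K_j\ge b$ for some $j$, with the convention $\max\emptyset=0$. Given $X_{K_j}$, the steps of any chain to $\max K_{j+1}$ are sums over a partition of at least $b$ copies of $H(Y)$. By Lemma~\ref{lem:merge}, $\varphi_\mu\ge H(Y)+(1-1/b)\mu$ for each such chain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
1) Put $\varepsilon=(\alpha-\alpha_r(P,\mu))/4$, and fix optimal sets $K_j$ in \eqref{eq:alpha}. After each query, its sender calls a synchronization with probability $e^{-n(\alpha-\varepsilon)}$, using a separate coin. Let phase $j$ be the period during which exactly $j$ synchronizations have taken place. If the passwords of $K_j$ are public in phase $j$, the agents follow the universal kernel on the remaining accounts, with $\bX_{K_j}$ as additional side information. Otherwise they act arbitrarily.

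The lengths of the first $r$ phases are geometric with mean $e^{n(\alpha-\varepsilon)}$, whatever the ordering. With probability tending to one, they all lie between $e^{n(\alpha-2\varepsilon)}$ and $J/(r+1)$. For large $n$, each of the $r+1$ phases then contains at least $e^{n(\alpha-2\varepsilon)}$ of the first $J$ queries. The type of $\bX$ tends to $P$ in probability. So by Lemma~\ref{lem:types}(a), with probability tending to one, each $v\in K_{j+1}\setminus K_j$ is $e^{n(\alpha-3\varepsilon)}$-exposed under the kernel of phase $j$.

Condition on $\bX$ and on the calling coins, so that each phase has a fixed ordering. If the passwords of $K_j$ are public, Lemma~\ref{lem:ach} shows that phase $j$ misses a given $v\in K_{j+1}\setminus K_j$ with probability at most $\exp(-2^{-V}\lfloor e^{n\varepsilon}/(4VL)\rfloor)$. A union bound over $j$ and $v$ completes the proof of the first part.

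2) It suffices to treat deterministic strategies. Fix $j\le r$, a set $K\subsetneq[V]$ and a value $\bx_K$. Run the attack against a server that accepts only the passwords $\bx_K$, up to the $j$-th synchronization, where $j=0$ means the start. From then on, disregard all calls. The agents now form a silent team, and we regard it as attacking the accounts outside $K$. When an agent is due to query an account in $K$, it computes the answer from $\bx_K$, and instead sends a fixed query outside $K$ whose answer it ignores. The ordering is still cyclic after the agents are renumbered. Lemma~\ref{lem:conv} with $T=J$ gives a kernel $q^{j,K}$ that depends on the passwords only through $\bx_K$. If the $j$-th synchronization never occurs, choose this kernel arbitrarily.

Now stop the true attack after $J$ queries. Let $K_j$ be the set of accounts hit by the time of the $j$-th synchronization, or by the end if there is none. In particular $K_0=\emptyset$, and $K_{r+1}$ is the final set. Suppose that $K_{j+1}\ne K_j$. Until the $j$-th synchronization every query outside $K_j$ was rejected, so the true attack reached the state used to define $q^{j,K_j}$. During phase $j$, every query that it sends outside $K_j$ is also sent by the corresponding silent team. Therefore each $v\in K_{j+1}\setminus K_j$ is $2J$-exposed under $q^{j,K_j}$.

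Condition on the type $Q$ of $\bX$, and apply Lemma~\ref{lem:types}(b) with $\gamma=n$ to every pair $(j,K)$. Except on an event of probability at most $(r+1)2^VL/n$, success implies
\[
\alpha_r(Q,\mu_n)\le\tfrac1n\log(2Jn\lambda).
\]
The left side tends to $\alpha_r(P,\mu)$ in probability, and the right side tends to the smaller number $\alpha$. The probability of success therefore vanishes.
\end{proof}

\begin{remark}[Limits per address]
Suppose that each of $e^{n\mu}$ silent agents is blocked after $e^{n\kappa}$ queries. The set of accounts eventually hit does not depend on the ordering. By Theorem~\ref{thm:budget} with $r=0$ and $\alpha=\mu+\kappa$, and by \eqref{eq:water}, account $v$ stays closed with probability tending to one unless some chain to $v$ has $\sum_i[h_i-\kappa]_+\le\mu$ under $P$. For a single password this reads $\mu+\kappa\ge H(X_1)$, so a tighter limit is offset by proportionally more addresses. Along a chain with $j$ steps above $\kappa$, lowering $\kappa$ by $\delta$ raises the required $\mu$ by at least $j\delta$.
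\end{remark}

\section{Conclusion}

We have separated two things that a distributed attack may lack. The first is knowledge of the order in which its agents take their turns. As \cite{botnets} suggests, this matters little: for any source, the worst fixed ordering costs only a logarithmic factor more than a known cyclic one. The second is the ability to report a success. For i.i.d.\ strings this has no effect on the exponent when the passwords are independent, but it can be worth a factor of $m^{1-1/U}$ when they are correlated. Against attacks that exploit password reuse, limits per address and disruption of the botnet's command channel therefore reinforce each other. The disruption must be nearly complete, however, since $U-1$ synchronizations undo it.

Some questions remain open. Theorem~\ref{thm:budget} locates the threshold, but it does not give the rate at which the success probability decays below it, or the moment exponents for $0<r<U-1$. Our synchronizations also carry unlimited information. It would be natural to bound their length instead, so that an agent must choose which description of a password helps the others most.

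\appendices
\section{Additional Lemmas}

The first lemma translates exposure into entropies. It concerns the accounts outside a set $K$ whose passwords are given. The universal kernel then conditions on $\bx_K$ as well as on the record. For $K=\emptyset$ we have $\tau_v(Q,\mu\,|\,K)=\tau_v(Q,\mu)$.

\begin{lemma}\label{lem:types}
Let $Q$ be a type, let $K\subsetneq[V]$, and let $\mu_n=\frac1n\log m$. For $v\notin K$ write $\theta_v=\tau_v(Q,\mu_n\,|\,K)$.
\begin{itemize}
\item[(a)] Under the universal kernel, each $v\notin K$ is $V\lambda e^{n\theta_v}$-exposed at every $\bx\in\calT(Q)$.
\item[(b)] Let $\bX$ be uniform on $\calT(Q)$, let the kernel $q$ be any function of $\bX_K$, and let $\gamma\ge1$. With probability at least $1-L/\gamma$, no $v\notin K$ is $T$-exposed for any $T<e^{n\theta_v}/(\gamma\lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
Taking logarithms and using \eqref{eq:water}, we see that \eqref{eq:exposed} is equivalent to
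\begin{equation}\label{eq:logform}
\log T\ge\varphi_{\log m}(-\log q_1,\dots,-\log q_k).
\end{equation}
For $k=1$ this is the condition $q_1\ge1/T$. Thus every $T$-exposed account has a chain that satisfies \eqref{eq:logform}.

(a) There are at most $\lambda$ conditional type classes, and by (T2) each contributes at most one to the normalizing sum of the universal kernel. Hence, along every chain,
\begin{equation}\label{eq:univ}
q_i\ge\frac{e^{-nh_i}}{V\lambda}.
\end{equation}
Take a chain that attains $\theta_v$, and put $T=V\lambda e^{n\theta_v}$. By \eqref{eq:univ}, it satisfies \eqref{eq:logform}. If $\theta_v\ge\mu_n$, then $T\ge m$ and $v$ is $T$-exposed. If $\theta_v<\mu_n$, the choice $I=[k]$ in \eqref{eq:phi} gives
\[
H_Q(X_v|X_K)\le\sum_{i=1}^kh_i\le k\theta_v-(k-1)\mu_n\le\theta_v .
\]
Then \eqref{eq:univ} for the chain $(v)$ gives $\qu((v,\bx_v)|\emptyset)\ge1/T$, so $v$ is again $T$-exposed.

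(b) Fix a chain of length $i$, and condition on $\bX_K$ and on the passwords of its first $i-1$ accounts. This fixes the distribution $q(\cdot|s_{i-1})$, so (T2) gives $\bE\{q_i\}\le\lambda e^{-nh_i}$. Apply Markov's inequality and a union bound over the at most $L$ chains. Since every initial segment of a chain is a chain, with probability at least $1-L/\gamma$ we have $-\log q_i\ge nh_i-\log(\gamma\lambda)$ at every step of every chain. On this event, \eqref{eq:logform} for a chain to $v$ implies $\log T\ge n\theta_v-\log(\gamma\lambda)$.
\end{proof}

The second lemma shows that merging steps does not help, as long as their total is at least $\mu$.

\begin{lemma}\label{lem:merge}
Let $h_1,\dots,h_l\ge0$ have sum at least $\mu$. Let $g_1,\dots,g_k$ be their sums over the parts of a partition of $[l]$, with empty parts allowed. Then $\varphi_\mu(g_1,\dots,g_k)\ge\varphi_\mu(h_1,\dots,h_l)$.
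\end{lemma}

\begin{proof}
Let $\alpha=\varphi_\mu(g_1,\dots,g_k)$ and $\kappa=\alpha-\mu$. The choice $I=[k]$ in \eqref{eq:phi} shows that $\kappa\ge0$. Therefore $[y-\kappa]_++[z-\kappa]_+\le[y+z-\kappa]_+$ for all $y,z\ge0$. Together with \eqref{eq:water}, this gives $\sum_i[h_i-\kappa]_+\le\sum_i[g_i-\kappa]_+\le\mu$. A second use of \eqref{eq:water} yields $\varphi_\mu(h_1,\dots,h_l)\le\alpha$.
\end{proof}

\end{document}
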